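# MEAN FIELD THEORY AT INFINITE MASS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bensoussan, Frehse and Yam pose the Master equation on densities in $L^2(\mathbb R^n)$, without normalizing the mass. Such a density may have infinite mass. We ask whether Lasry–Lions monotonicity then still determines the equilibrium, and with it the master field. We assume separated costs and a nondegenerate individual noise.

Suppose first that the controls are bounded, with a uniformly convex cost, and that the couplings are monotone, with bounded kernels of finite range. With or without common noise, there is exactly one equilibrium if the initial density is $o(|x|)$. If the kernels are symmetric, as in mean field type control, $o(|x|^2)$ suffices. Both exponents are optimal.

For unbounded controls with quadratic cost and a terminal coupling, uniqueness fails inside $L^2$. If the coupling is the convolution with a nonzero, nonnegative, positive definite, radial $C_c^1$ kernel, a density in $L^2$ (radial if $n\ge2$) has a unique equilibrium if and only if it is integrable. If the coupling is $m(x)^\gamma$, uniqueness holds for all densities in $L^2$ if and only if $\gamma<2/n$.

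## 1. INTRODUCTION

We consider agents in $\mathbb R^n$ with the state equation
$$dx=v\,ds+\sigma\,dw+\beta\,db,\qquad x(t)=x,\tag{1.1}$$
and the cost
$$\mathbb E\Big[\int_t^T\big(L(x(s),v(s))+F(x(s),m_s)\big)ds+h(x(T),m_T)\Big].\tag{1.2}$$
Here $\sigma>0$ and $\beta\ge0$ are constants. The Wiener process $w$ is individual and $b$ is common to all agents. The control takes values in a set $A\subset\mathbb R^n$.

In a mean field game equilibrium issued from a nonnegative measure $m$, the measure $m_s$ is the distribution, given $b$, of agents who start with distribution $m$ and minimize (1.2). When the equilibrium is unique, the minimal cost is a function $U(x,m,t)$, the *master field*. It is the unknown of the Master equation.

The mean field type control problem with costs $\tilde F,\tilde h$ leads to the same HJB-FP system, in which $F$ and $h$ are the derivatives in $m$ of $\int\tilde F(x,m)m(dx)$ and $\int\tilde h(x,m)m(dx)$. In that case
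$$\frac{\partial\Phi(x,m)}{\partial m}(\xi)=\frac{\partial\Phi(\xi,m)}{\partial m}(x),\qquad\Phi=F,h.\tag{1.3}$$
Remark 1 of Bensoussan, Frehse and Yam [1] singles out this symmetry, for $U$, as a difference between the two theories.

In [1, Section 5.1], the argument of $U$ ranges over $L^2(\mathbb R^n)$, and the explicit solutions carry the mass $\int m$ as a free variable. An element of $L^2$ need not be integrable, however. The uniqueness proof of Lasry and Lions [2] integrates over the whole population, and at infinite mass it leaves a flux at infinity. *Does monotonicity still define the master field?*

A noiseless example shows what can happen. Take $n=1$, horizon one, $L=v^2/2$, $F=0$, $h(x,m)=m(x)$ and the initial density $1$. If $\mu$ is the terminal density, the agent who ends at $y$ started at $y+\mu'(y)$. Conservation of mass gives $\mu=1+\mu''$, which is solved by $1+ae^y$ for every $a\ge0$. Each agent flees a crowd which has itself fled from farther away.

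We obtain the following answers.

* **Bounded controls.** Let $L$ be uniformly convex in $v$, and let $F,h$ be monotone with bounded kernels of finite range. The equilibrium exists and is unique if the density is $o(|x|)$, or $o(|x|^2)$ under (1.3). When the mass of unit balls is bounded, the influence of distant agents on $U$ decays exponentially (Theorem 5). Both growth exponents are optimal, in every dimension (Theorem 7).
* **Unbounded controls, nonlocal coupling.** Let $L=|v|^2/2$, $F=0$, $\beta=0$ and $h=K*m$, with $K\in C_c^1$ nonzero, nonnegative, radial and positive definite. For $m\in L^2$, radial if $n\ge2$, uniqueness is equivalent to finite mass (Theorem 10).
* **Unbounded controls, local coupling.** In the same setting with $h=m(x)^\gamma$, uniqueness holds for all densities in $L^p$, $1<p\le\infty$, if and only if $\gamma n(1-1/p)<1$ (Theorem 11).

We construct $U$ as an equilibrium value. We do not study the further differentiability needed to read the Master equation in the classical sense.

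We denote balls by $B(x,r)$, and set $B_r=B(0,r)$, $[m]=\sup_xm(B(x,1))$ and $m^j=1_{B_j}m$. A Radon measure is *tempered* if $m(B(x,1))$ grows at most polynomially.

## 2. THE MODEL WITH BOUNDED CONTROLS

### 2.1. ASSUMPTIONS

In Sections 2 to 4 we assume the following.

**(A1)** The set $A$ is nonempty, compact and convex. The function $L$ is bounded and continuous on $\mathbb R^n\times A$, and $L(x,v)-\frac\lambda2|v|^2$ is convex in $v$ for some $\lambda>0$.

**(A2)** Each $\Phi\in\{F,h\}$ is a Borel function of $x$ and of the nonnegative Radon measure $m$, and $\Phi(\cdot,0)$ is bounded. There is a Borel kernel such that
$$\Phi(x,m)-\Phi(x,m')=\int_0^1\!\!\int\frac{\partial\Phi(x,m'+\theta(m-m'))}{\partial m}(\xi)\,(m-m')(d\xi)\,d\theta,$$
$$\Big|\frac{\partial\Phi(x,m)}{\partial m}(\xi)\Big|\le\kappa\,1_{\{|x-\xi|\le\ell\}}.$$

**(A3)** For every $m$ and every finite signed measure $\nu$ of total mass zero,
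$$\iint\frac{\partial\Phi(x,m)}{\partial m}(\xi)\,\nu(dx)\nu(d\xi)\ge0.$$

An example is $\Phi=K*m$, with $K$ continuous, compactly supported and $\operatorname{Re}\hat K\ge0$. Neither $T$ nor $\kappa$ is assumed small. We set
$$\alpha=2\ \text{ if (1.3) holds},\qquad\alpha=1\ \text{ otherwise}.$$
In these sections, $c$ and $C$ denote positive constants depending only on $n,T,\sigma,A,\lambda,\kappa,\ell$. We take $t=0$. Another initial time amounts to a shorter horizon, for which the same constants work.

### 2.2. THE PROBLEM OF ONE AGENT

We use the weak formulation, as in [5]. Let $\Omega=\Omega_w\times\Omega_b$ be the product of two Wiener spaces, with partial expectations $\mathbb E_w,\mathbb E_b$, and set $X_s^x=x+\sigma w_s+\beta b_s$. A control is a progressively measurable process $v$ with values in $A$. It acts through its density
$$Z^v=\exp\Big(\frac1\sigma\int_0^Tv\cdot dw-\frac1{2\sigma^2}\int_0^T|v|^2ds\Big).$$
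Under $\mathbb P^v=Z^v\mathbb P$, the process $X^x$ solves (1.1) with the Wiener process $w-\sigma^{-1}\int v\,ds$. Since $w$ remains a Wiener process conditionally on $b$,
$$\mathbb E_wZ^v=1,\qquad\mathbb E_w(Z^v)^2\le C\quad\text{a.s.}\tag{2.1}$$

We use the mixed norms $\|Y\|_r=\big(\mathbb E_b(\mathbb E_w|Y|^r)^{2/r}\big)^{1/2}$. They increase with $r$, the norm $\|\cdot\|_2$ is that of $L^2(\Omega)$, and $\|\cdot\|_4$ is dual to $\|\cdot\|_{4/3}$. The Hellinger distance between the densities of two controls is
$$\rho(Z,Z')=\|\sqrt Z-\sqrt{Z'}\|_2\le\sqrt2.$$
By (2.1) and Hölder's inequality,
$$\|Z\|_2\le C,\qquad\|Z-Z'\|_{4/3}\le C\rho(Z,Z').\tag{2.2}$$

For $\zeta\in L^2(\Omega)$, consider
$$J_x(v,\zeta)=\mathbb E^v\Big[\int_0^TL(X_s^x,v_s)ds+\zeta\Big].$$
The Hamiltonian $H(x,q)=\min_{v\in A}(L(x,v)+q\cdot v)$ is Lipschitz in $q$ and bounded at $q=0$. Its minimizer $\hat v(x,q)$ is unique and continuous. By the existence theorem for backward equations with Lipschitz driver and square integrable data [6], there is a square integrable adapted solution of
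$$Y_s=\zeta+\int_s^TH(X_r^x,q_r)dr-\sigma\int_s^Tq\cdot dw-\int_s^Tq^0\cdot db.$$
Set $\hat v_s=\hat v(X_s^x,q_s)$, and take the expectation under $\mathbb P^v$. The stochastic integrals against the $\mathbb P^v$-Wiener processes are martingales, because $Z^v\in L^2$. We obtain
$$J_x(v,\zeta)-Y_0=\mathbb E^v\int_0^T\big(L(X^x,v)+q\cdot v-H(X^x,q)\big)ds\ge\frac\lambda2\,\mathbb E^v\int_0^T|v-\hat v|^2ds.$$
In particular $J_x(\hat v,\zeta)=Y_0$. The last term is $\lambda\sigma^2$ times the relative entropy of $\mathbb P^v$ with respect to $\mathbb P^{\hat v}$. Relative entropy dominates $\rho^2$, hence
$$J_x(v,\zeta)-J_x(\hat v,\zeta)\ge\lambda\sigma^2\rho(Z^v,Z^{\hat v})^2.\tag{2.3}$$

**Proposition 1.** *There is a unique optimal density $\hat Z_x(\zeta)$. It is continuous in $(x,\zeta)\in\mathbb R^n\times L^2(\Omega)$ for the distance $\rho$. If $Z=\hat Z_x(\zeta)$ and $Z'=\hat Z_x(\zeta')$, then*
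$$2\lambda\sigma^2\rho(Z,Z')^2\le-\mathbb E[(Z-Z')(\zeta-\zeta')].\tag{2.4}$$

*Proof.* Uniqueness follows from (2.3). Write (2.3) for two problems, each tested with the optimal control of the other, and add. When the starting points coincide, this gives (2.4). In general it gives
$$\lambda\sigma^2\rho^2\le\sup_v|J_x(v,\zeta)-J_{x'}(v,\zeta')|.$$
The right side tends to zero as $(x',\zeta')\to(x,\zeta)$, by (A1) and (2.2). ∎

### 2.3. EQUILIBRIA

A *profile* is a Borel map $x\mapsto Z_x\in L^1(\Omega)$ whose values are densities of controls. We choose a jointly measurable version for which (2.1) holds for all $(x,b)$. For a tempered measure $m$, define
$$\pi_{x,s}(O)=\mathbb E_w[Z_x1_O(X_s^x)],\qquad m_s=\int\pi_{x,s}\,m(dx),$$
$$\zeta_x[Z,m]=\int_0^TF(X_s^x,m_s)ds+h(X_T^x,m_T).$$
Thus $\pi_{x,s}$ is the conditional law, given the common noise, of the agent who starts at $x$. By (2.1) and the Cauchy–Schwarz inequality,
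$$m_s\big(\bar B(y+\beta b_s,\ell)\big)\le C\int e^{-c|y-\xi|^2}m(d\xi).$$
The right side grows polynomially in $y$, so $\zeta_x[Z,m]$ has moments of all orders.

The profile is an *equilibrium for $m$* if
$$Z_x=\hat Z_x(\zeta_x[Z,m])\quad\text{for every }x.\tag{2.5}$$
No condition at infinity is imposed. When the equilibrium is unique, we set $U(x,m,0)=\min_vJ_x(v,\zeta_x[Z,m])$.

## 3. LOCALIZED MONOTONICITY

### 3.1. PRELIMINARIES

We shall localize the argument of Lasry and Lions according to the *starting point* of the agents. Let $Z,Z'$ be profiles and $m,m'$ tempered measures. We write
$$\zeta_x=\zeta_x[Z,m],\qquad\zeta_x'=\zeta_x[Z',m'],\qquad\rho(x)=\rho(Z_x,Z_x').$$

For $s<T$, set
$$k_s(y,\eta)=\int_0^1\frac{\partial F(y,m_s'+\theta(m_s-m_s'))}{\partial m}(\eta)\,d\theta,$$
and define $k_T$ in the same way with $h$. Let $\tau=ds+\delta_T$ on $[0,T]$. Let $\tilde w$ be an independent copy of $w$, and $\tilde X_s^\xi=\xi+\sigma\tilde w_s+\beta b_s$. We introduce
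$$\mathcal I(x,Y;\xi,\tilde Y)=\int\mathbb E\big[Y(w,b)\,\tilde Y(\tilde w,b)\,k_s(X_s^x,\tilde X_s^\xi)\big]\tau(ds).$$
The integrand vanishes unless $|x-\xi+\sigma(w_s-\tilde w_s)|\le\ell$, a condition from which $b$ has disappeared. Hölder's inequality in $(w,\tilde w)$, followed by the Cauchy–Schwarz inequality in $b$, gives
$$|\mathcal I(x,Y;\xi,\tilde Y)|\le Ce^{-c|x-\xi|^2}\|Y\|_{4/3}\|\tilde Y\|_{4/3}.\tag{3.1}$$
The same bound holds with absolute values inside the expectation, which justifies the use of Fubini's theorem below. We have
$$m_s-m_s'=\int(\pi_{\xi,s}-\pi_{\xi,s}')\,m(d\xi)+\int\pi_{\xi,s}'\,(m-m')(d\xi),$$
and therefore, by (A2),
$$\mathbb E[Y(\zeta_x-\zeta_x')]=\int\mathcal I(x,Y;\xi,Z_\xi-Z_\xi')\,m(d\xi)+\int\mathcal I(x,Y;\xi,Z_\xi')\,(m-m')(d\xi).\tag{3.2}$$

Set $I(x,\xi)=\mathcal I(x,Z_x-Z_x';\xi,Z_\xi-Z_\xi')$. For $\chi\in L^1(m)$, the measure
$$\nu_s=\int\chi(x)(\pi_{x,s}-\pi_{x,s}')\,m(dx)$$
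is finite and has total mass zero. By (A3),
$$\iint I(x,\xi)\chi(x)\chi(\xi)\,m(dx)m(d\xi)=\mathbb E\int\Big(\iint k_s\,d\nu_s\,d\nu_s\Big)\tau(ds)\ge0.\tag{3.3}$$
Combining (2.2), (3.1) and (3.2), we can state the following.

**Proposition 2.** *There is a Gaussian $G(z)=Ce^{-c|z|^2}$ such that, with $S=G*|m-m'|$,*
$$\|\zeta_x-\zeta_x'\|_4\le G*(\rho m)(x)+S(x),\tag{3.4}$$
$$\mathbb E[(Z_x-Z_x')(\zeta_x-\zeta_x')]\ge\int I(x,\xi)\,m(d\xi)-\rho(x)S(x).\tag{3.5}$$
*The kernel $I$ satisfies (3.3) and $|I(x,\xi)|\le G(x-\xi)\rho(x)\rho(\xi)$. It is symmetric if (1.3) holds.*

### 3.2. THE WEIGHTED ESTIMATE

Let $\chi\in L^1(m)$ be positive and bounded, and set $l(x,\xi)=\log(\chi(x)/\chi(\xi))$. We assume that, for some Borel function $\varepsilon\ge0$,
$$|l(x,\xi)|\le\min\big\{|x-\xi|,\ \varepsilon(\xi)(1+|x-\xi|)^2\big\}.\tag{3.6}$$
We seek a lower bound for
$$\mathcal J=\iint I(x,\xi)\chi(x)^2\,m(dx)m(d\xi)=\iint I(x,\xi)\chi(x)\chi(\xi)e^{l(x,\xi)}\,m(dx)m(d\xi).$$
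This integral converges absolutely, because $G(z)e^{|z|}$ is bounded.

By (3.3), replacing $e^l$ with $e^l-1$ can only decrease $\mathcal J$, and $|e^l-1|\le|l|e^{|l|}$. In the case of mean field type control, $I$ is symmetric. We may then first replace $e^l$ with $\cosh l$, and $0\le\cosh l-1\le l^2e^{|l|}$. This is the only place where the two theories differ. In both cases,
$$\mathcal J\ge-\iint G(x-\xi)e^{|x-\xi|}|l(x,\xi)|^\alpha\,(\chi\rho)(x)(\chi\rho)(\xi)\,m(dx)m(d\xi).$$
The kernel on the right is symmetric. The inequality $2ab\le a^2+b^2$ and (3.6) give
$$\mathcal J\ge-C[\varepsilon^\alpha m]\,\|\chi\rho\|_{L^2(m)}^2.\tag{3.7}$$

**Proposition 3.** *There is a constant $c_1>0$ with the following property. Let $Z,Z'$ be equilibria for the tempered measures $m,m'$, and let $\chi$ be as above, with $[\varepsilon^\alpha m]\le c_1$. Then, for every $x$,*
$$\|\zeta_x-\zeta_x'\|_2\le S(x)+C\,\|G(x-\cdot)/\chi\|_{L^2(m)}\,\|\chi S\|_{L^2(m)}.\tag{3.8}$$

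*Proof.* By (2.4) and (3.5),
$$2\lambda\sigma^2\rho(x)^2\le-\int I(x,\xi)m(d\xi)+\rho(x)S(x).$$
Integrate against $\chi^2m$ and use (3.7). The norm $\|\chi\rho\|_{L^2(m)}$ is finite, since $\rho\le\sqrt2$. If $Cc_1\le\lambda\sigma^2$, we obtain $\lambda\sigma^2\|\chi\rho\|_{L^2(m)}\le\|\chi S\|_{L^2(m)}$. It remains to apply the Cauchy–Schwarz inequality in (3.4). ∎

## 4. THE MASTER FIELD

### 4.1. FINITE MASS

We first need existence for finite mass under our assumptions. We use the method of continuation [7].

**Proposition 4.** *Every finite measure $m$ has an equilibrium.*

*Proof.* Let $\mathbb B$ be the Banach space of Borel maps $x\mapsto\eta_x$ with $\|\eta\|=\sup_x\|\eta_x\|_4<\infty$. Since $m$ is finite, $\zeta[Z,m]\in\mathbb B$ for every profile. We call $\theta\in[0,1]$ *good* if, for each $\eta\in\mathbb B$, there is a profile $Z^\eta$ with
$$Z_x^\eta=\hat Z_x\big(\theta\,\zeta_x[Z^\eta,m]+\eta_x\big)\quad\text{for all }x.$$
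By Proposition 1, $\theta=0$ is good.

For two such profiles, associated with $\eta$ and $\eta'$, (2.2), (2.4) and (3.5) give
$$2\lambda\sigma^2\rho(x)^2\le-\theta\int I(x,\xi)m(d\xi)+C\rho(x)\|\eta-\eta'\|.$$
Integrating and using (3.3), we get $\|\rho\|_{L^2(m)}\le C_m\|\eta-\eta'\|$, with $C_m$ independent of $\theta$. By (3.4), the map $\eta\mapsto\zeta[Z^\eta,m]$ is therefore well defined and Lipschitz on $\mathbb B$, with a constant $C_m'$ independent of $\theta$.

If $\theta$ is good and $0<\delta<1/C_m'$, the map $\eta\mapsto\eta^0+\delta\,\zeta[Z^\eta,m]$ is a contraction for each $\eta^0\in\mathbb B$. Its fixed point shows that $\theta+\delta$ is good, provided $\theta+\delta\le1$. We reach $\theta=1$ in finitely many steps. ∎

### 4.2. INFINITE MASS

**Theorem 5.** *Assume (A1)–(A3). There is $c_0>0$, depending only on $n,T,\sigma,A,\lambda,\kappa,\ell$, such that every nonnegative Radon measure with*
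$$\limsup_{|x|\to\infty}\frac{m(B(x,1))}{|x|^\alpha}<c_0\tag{4.1}$$
*has exactly one equilibrium, and $U(x,m^j,t)\to U(x,m,t)$ as $j\to\infty$.*

*If $[m]\le M$ with $M\ge1$, and $m'$ satisfies (4.1), then*
$$|U(x,m,t)-U(x,m',t)|\le CM\int\exp\Big(-\frac{c\,|x-\xi|}{M^{1/\alpha}}\Big)\,|m-m'|(d\xi).\tag{4.2}$$

*Proof.* Let $N=n+4$ and $c_0=c_1N^{-\alpha}$. For $R\ge N$, the weight $\chi(x)=(R+|x|)^{-N}$ satisfies (3.6) with $\varepsilon(\xi)=N/(R+|\xi|)$. By (4.1), $[\varepsilon^\alpha m]\le c_1$ when $R$ is large. Since $m(B(x,1))$ grows at most quadratically,
$$\chi\in L^1(m),\qquad(1+|x|)^2\chi\in L^2(m).$$

*Uniqueness.* Apply (3.8) with $m'=m$. Then $S=0$, so $\zeta_x=\zeta_x'$ and $Z_x=Z_x'$ for every $x$.

*Existence.* Let $Z^j$ be the equilibrium for $m^j$, and $\zeta_x^j=\zeta_x[Z^j,m^j]$. The functions $S_j=G*(m-m^j)$ decrease to zero and are bounded by a fixed multiple of $(1+|x|)^2$. Hence $\|\chi S_j\|_{L^2(m)}\to0$.

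Applying (3.8) to $m^j$ and $m^k$, $k\ge j$, we see that $\zeta_x^j$ is a Cauchy sequence in $L^2(\Omega)$ for every $x$. Call its limit $\zeta_x$. By Proposition 1, $Z_x^j\to Z_x:=\hat Z_x(\zeta_x)$, so $Z$ is a profile. Now apply (3.4) to $(Z,m)$ and $(Z^j,m^j)$. Dominated convergence gives $\zeta_x^j\to\zeta_x[Z,m]$. Thus $\zeta_x=\zeta_x[Z,m]$, which is (2.5). The values converge as well, because
$$\sup_v|J_x(v,\zeta)-J_x(v,\zeta')|\le C\|\zeta-\zeta'\|_2.\tag{4.3}$$

*Locality.* Fix $x$, and take $\chi(\xi)=e^{-\varepsilon|\xi-x|}$ with the constant $\varepsilon=\min(1,c_1^{1/\alpha})M^{-1/\alpha}$. Proposition 3 applies. Since $\varepsilon\le1$,
$$G(x-\xi)\le C\chi(\xi),\qquad\|G(x-\cdot)/\chi\|_{L^2(m)}\le C\sqrt M,\qquad\|\chi\,G(\cdot-\xi)\|_{L^2(m)}\le C\sqrt M\,\chi(\xi).$$
By Minkowski's inequality, the right side of (3.8) is at most $CM\int\chi\,d|m-m'|$. With (4.3), this is (4.2). ∎

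**Remark 6.** Every nonnegative $m\in L^2$ satisfies $[m]\le C\|m\|_{L^2}$. Thus $U$ is defined on the whole positive cone of the space used in [1]. By (4.2) and Young's inequality,
$$\|U(\cdot,m,t)-U(\cdot,m',t)\|_{L^2}\le CM^{1+n/\alpha}\|m-m'\|_{L^2}.$$
None of the constants depends on $\beta$.

### 4.3. REMARKS ON EARLIER WORK

For probability measures, uniqueness under monotonicity is due to Lasry and Lions [2]. The weak formulation is treated in [5], common noise in [4], and the Master equation in [3]; see [10] for a recent extension. Other monotonicity conditions, and examples of nonuniqueness, are given in [8, 9]. All these works concern populations of mass one. We know of no earlier study of the range of validity of the Lasry–Lions theorem at infinite mass.

The closest results on locality concern network games. Neuman and Tuschmann [11] prove existence, uniqueness and exponential decay of correlations on sparse graphs. Cirant and Redaelli [12] study the influence of distant players in sparse differential games. There the neighbors of a player are prescribed by a graph. Here the agents move, and the mass with which they interact may be unbounded.

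Conjugation by a slowly varying weight is the method of Combes and Thomas [13]. The gain of one order for a symmetric kernel is the cancellation behind the IMS localization formula [14, Section 3.1]. The point specific to our problem is to put the weight on the starting positions. The measures $\nu_s$ then keep total mass zero, and the commutator is controlled by the Hellinger distances that the convexity of $L$ provides.

## 5. THE CRITICAL GROWTH

### 5.1. QUADRATIC COST OF CONTROL

In the rest of the paper,
$$\sigma=T=1,\qquad\beta=0,\qquad F=0,\qquad L(x,v)=\tfrac12|v|^2.\tag{5.1}$$
Let $\Gamma_s$ be the centered Gaussian density with covariance $s\,\mathrm{Id}$, and $\Gamma=\Gamma_1$.

Suppose first that $A=\mathbb R^n$. A control is then admissible if $\mathbb EZ^v=1$ and $\mathbb E^v\int|v|^2ds<\infty$. Let $g$ be a real valued Borel terminal cost, bounded below, and set $W=e^{-g}$, $\phi=\Gamma*W$.

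The cost of control is the relative entropy of $\mathbb P^v$ with respect to $\mathbb P$. The total cost is therefore $-\log\phi(x)$ plus the relative entropy of $\mathbb P^v$ with respect to $\phi(x)^{-1}W(x+w_1)\,\mathbb P$. This is the classical Hopf–Cole solution. The value, the optimal feedback and the optimal terminal law are
$$u(x)=-\log\phi(x),\qquad D\log(\Gamma_{1-s}*W),\qquad\pi_x(dy)=\frac{\Gamma(y-x)W(y)}{\phi(x)}\,dy.\tag{5.2}$$
A population with initial distribution $m$ ends with the density
$$\mu=W\psi,\qquad\psi=\Gamma*(m/\phi).\tag{5.3}$$
If $|Dg|\le1$, the feedback in (5.2) has modulus at most one. In that case the same formulas solve the problem in which $A$ is the closed unit ball.

### 5.2. OPTIMALITY OF THE TWO EXPONENTS

**Theorem 7.** *Assume (5.1), and let $A$ be the closed unit ball of $\mathbb R^n$. There is a smooth kernel $K_1$ with the following properties. Set*
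$$K_2(x,\xi)=K_1(x,\xi)+K_1(\xi,x),\qquad h_\alpha(x,m)=\int K_\alpha(x,\xi)\,m(d\xi).$$
*Both couplings satisfy (A2) and (A3), and $h_2$ satisfies (1.3). For $\alpha=1,2$ and all large $\Lambda$, the game with terminal cost $h_\alpha$ and initial density $\Lambda(1+|x_1|)^\alpha$ has a continuum of equilibria. In each of them, the terminal cost is bounded by one.*

The coupling $h_2$ is the one that arises in the mean field type control problem with cost $h_1$. Hence, for the single cost $h_1$ and the density $\Lambda(1+|x_1|)$, the game has a continuum of equilibria, while the optimality system of the control problem has exactly one solution in the sense of (2.5).

*Proof.* We begin with $n=1$. Choose a nonzero $\varphi\in C_c^\infty(0,1)$ with
$$|\varphi|\le1,\qquad|\varphi'|\le1,\qquad\int\varphi\,dy=\int y\varphi\,dy=0.$$
For $0<\delta<1$ and $j\in\mathbb Z$, set $\varphi_j(y)=\varphi((y-j)/\delta)$, and define
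$$K_1(x,\xi)=\sum_j\varphi_j(x)\big(\varphi_j(\xi)-\varphi_{j+1}(\xi)\big).$$
This kernel is smooth and bounded, and has finite range. If $z_j=\int\varphi_j\,d\mu$, then $h_\alpha(\cdot,\mu)=\sum_j(D_\alpha z)_j\varphi_j$, where
$$(D_1z)_j=z_j-z_{j+1},\qquad(D_2z)_j=2z_j-z_{j+1}-z_{j-1}.$$
For any finite signed measure $\mu$, we have $\iint K_1\,d\mu\,d\mu=\frac12\sum_j(z_j-z_{j+1})^2\ge0$. This gives (A3) for both kernels.

Let $\mathcal Q=[-\delta,\delta]^{\mathbb Z}$, with the product topology. For $a\in\mathcal Q$, the function $g_a=\sum_ja_j\varphi_j$ satisfies $|g_a|\le1$ and $|g_a'|\le1$. Let $\psi_a,\mu_a$ be given by (5.3), with $g=g_a$ and $m=\Lambda(1+|x|)^\alpha$. The moments
$$z_j(a)=\int\varphi_j\mu_a\,dy=\int\varphi_je^{-a_j\varphi_j}\psi_a\,dy$$
are continuous on $\mathcal Q$, by dominated convergence. We obtain an equilibrium as soon as $D_\alpha z(a)=a$.

Put $M_j=\Lambda(1+|j|)^\alpha$. Since $e^{-1}\le\phi\le e$, we have
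$$\psi_a\ge cM_j,\qquad|\psi_a''|\le CM_j\qquad\text{on }[j,j+1],$$
with constants independent of $a,j,\delta,\Lambda$. The two vanishing moments of $\varphi$ give $|\int\varphi_j\psi_a|\le C\delta^3M_j$. If $a_j=\pm\delta$, then
$$\mp\varphi_j(e^{-a_j\varphi_j}-1)\ge e^{-1}\delta\varphi_j^2.$$
Since $\int\varphi_j^2=\delta\int\varphi^2$, it follows that
$$\mp z_j(a)\ge(c\delta^2-C\delta^3)M_j\qquad\text{when }a_j=\pm\delta.\tag{5.4}$$
Fix $\delta$ so that $c\delta^2-C\delta^3>0$. Then take any $\Lambda$ with $(c\delta^2-C\delta^3)\Lambda>2$.

Let $\mathcal Sa$ be the solution $z$ of $D_\alpha z=a$ with $z_0=0$, and also $z_1=0$ if $\alpha=2$. Each of its coordinates depends on finitely many $a_i$, and $|(\mathcal Sa)_j|\le\delta|j|^\alpha$. For $\theta\in[0,1]$, set
$$r_j(a)=z_j(a)-\theta-(\mathcal Sa)_j.$$
By (5.4), $r_j<0$ on the face $a_j=\delta$, and $r_j>0$ on the face $a_j=-\delta$.

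Let $\Pi$ be the projection of $\mathbb R$ onto $[-\delta,\delta]$. By the Schauder–Tychonoff theorem, the map $a\mapsto(\Pi(a_j+r_j(a)))_j$ has a fixed point in $\mathcal Q$. The signs just obtained exclude $a_j=\pm\delta$, so all the $r_j$ vanish there. Since $D_\alpha$ annihilates constants, $D_\alpha z(a)=a$. We have found an equilibrium with $\int\varphi_0\mu_a=\theta$, and different values of $\theta$ give different equilibria.

For $n\ge2$, write $x=(x_1,x')$ and use the kernel $K_1(x_1,\xi_1)\,(f*f)(x'-\xi')$, where $f\in C_c^\infty(\mathbb R^{n-1})$ is even and has integral one. Its quadratic form at $\mu$ is the integral over $y'$ of the one-dimensional form at the first marginal of $f(x'-y')\mu$. It is therefore nonnegative. On densities that depend only on $x_1$, the problem reduces to the one just solved. ∎

## 6. UNBOUNDED CONTROLS

### 6.1. THE PROBLEM

We keep (5.1) and take $A=\mathbb R^n$. We treat two monotone couplings together.

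**(N)** $h(\cdot,\mu)=K*\mu$, where $K\in C_c^1$ is radial, $K\ge0$, $\hat K\ge0$ and $K\not\equiv0$. The initial density $m\ge0$ is in $L^2$.

**(P)** $h(\cdot,\mu)=\mu^\gamma$, where $\gamma>0$. The initial density $m\ge0$ is in $L^p$, $1<p\le\infty$.

In case (N), $K(0)=\max K>0$, and we fix $k_0,r_0>0$ with $K\ge k_0$ on $\bar B_{r_0}$. By Section 5.1, an equilibrium is a locally integrable terminal density $\mu$ such that
$$W=e^{-h(\cdot,\mu)},\qquad\phi=\Gamma*W,\qquad\psi=\Gamma*(m/\phi),\qquad\mu=W\psi.\tag{6.1}$$
In every such equilibrium, each agent acts optimally and pays the finite cost $u(x)=-\log\phi(x)$. Moreover $\mu=\int\pi_x\,m(dx)$, so no mass enters from infinity.

We shall use the identity
$$e^{|y|^2/2}\psi(y)=\int e^{x\cdot y}\,\nu(dx),\qquad\nu=\Gamma m/\phi.\tag{6.2}$$
This function and its logarithm are convex. We also set
$$c_*=(K(0)\|K\|_{L^1})^{1/2}\|m\|_{L^2}\ \text{ in case (N)},\qquad c_*=\|\Gamma*m\|_{L^\infty}^\gamma\ \text{ in case (P)}.$$

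### 6.2. A TRUNCATED PROBLEM

We truncate the population and add a penalty outside a large ball. The strength of the penalty is tied to the value at the origin. Given $j,R\ge1$ and a continuous function $\vartheta:[0,1]\to[0,1]$, consider
$$W=\omega\,e^{-h(\cdot,\mu)},\qquad\phi=\Gamma*W,\qquad\psi=\Gamma*(m^j/\phi),\qquad\mu=W\psi,\tag{6.3}$$
where $\omega=1$ in $B_R$ and $\omega=\vartheta(\phi(0))$ outside.

*Existence.* The set $\{0\le W\le1\}\subset L^\infty$ is convex, compact and metrizable for the weak-* topology. For $W$ in this set, define $\phi$ and $\omega$ as above, and put $\psi=\Gamma*(m^j/\max(\phi,\epsilon))$ with $\epsilon>0$. In case (N), map $W$ to $\omega e^{-K*(W\psi)}$. In case (P), map it to $\mathcal E(\omega,\psi)$, the unique root $z\in[0,1]$ of $z=\omega e^{-(z\psi)^\gamma}$. The function $\mathcal E$ is continuous.

Weak-* convergence of $W$ implies pointwise convergence of $\phi$ and uniform convergence of $\psi$, hence pointwise convergence of the images. The Schauder–Tychonoff theorem gives a fixed point. If $m$ is radial, we work with radial $W$ and obtain a radial fixed point.

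At a fixed point, $\int\mu\le\int m^j$. Thus $h(\cdot,\mu)$ is bounded, independently of $\epsilon$, on a subset of $B_1$ of at least half its volume. This bounds $\phi$ from below on $B_j$, independently of $\epsilon$. For small $\epsilon$, the fixed point solves (6.3).

*A bound without penalty.* We claim that
$$h(\cdot,\mu)\le c_*\qquad\text{if }\omega\equiv1.\tag{6.4}$$
In case (N), write $(\mu,\mu')_K=\iint K(x-y)\mu(dx)\mu'(dy)$. This is a nonnegative symmetric form on finite signed measures. Comparison with the zero control gives $\int h\,d\pi_x\le\Gamma*h(x)$. After integration against $m^j$, this reads $(\mu,\mu)_K\le(\mu,\Gamma*m^j)_K$. By the Cauchy–Schwarz inequality,
$$(\mu,\mu)_K\le\|K\|_{L^1}\|m\|_{L^2}^2,\qquad K*\mu(y)=(\mu,\delta_y)_K\le c_*.$$
In case (P), $\bar\mu=\sup\mu$ is finite, because $\psi$ is bounded. Then $\phi\ge e^{-\bar\mu^\gamma}$, and
$$\mu e^{\mu^\gamma}=\psi\le e^{\bar\mu^\gamma}\|\Gamma*m\|_{L^\infty}.$$
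Taking the supremum gives (6.4).

*Passage to the limit.* Consider solutions of (6.3), indexed by $k$, with
$$j_k\to\infty,\qquad W_k\rightharpoonup W\not\equiv0\quad\text{weak-*}.\tag{6.5}$$
Then $\phi_k\to\phi=\Gamma*W>0$ locally uniformly. The laws $\pi_x^k$ of (5.2) converge to $\pi_x$ on every Borel set.

Suppose in addition that $\omega_k\to1$ pointwise, and that the $\psi_k$ are uniformly bounded on every ball. By (6.2), $\sup_k\int e^{r|x|}\nu_k(dx)<\infty$ for every $r$. Since $\nu_k\to\nu$ in $L^1_{\rm loc}$, we get $\psi_k\to\psi=\Gamma*(m/\phi)$ locally uniformly. Hence $W_k$ converges pointwise, to $e^{-K*(W\psi)}$ in case (N) and to $\mathcal E(1,\psi)$ in case (P). The limit solves (6.1).

With $\vartheta\equiv1$, the bound (6.4) gives $W_k\ge e^{-c_*}$ and $\psi_k\le e^{c_*}\Gamma*m$. We conclude that, *in both cases, there is an equilibrium with $h(\cdot,\mu)\le c_*$.*

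### 6.3. THE OTHER EQUILIBRIA

We now assume
$$\int m\,dx=\infty\ \text{ in case (N)},\qquad\int(1+|x|)^{-1/\gamma}m\,dx=\infty\ \text{ in case (P)}.\tag{6.6}$$
Under this condition, the population cannot be confined to a bounded set at finite cost.

**Proposition 8.** *Under (6.5) and (6.6), the essential support of $W$ is unbounded.*

*Proof.* Suppose that it is contained in a ball $B_r$.

In case (N), cover $B_r$ by finitely many balls of diameter $r_0$. One of them, $Q$, satisfies $\int\pi_x(Q)m(dx)=\infty$, and in particular $\int_QW>0$. By Fatou's lemma,
$$\mu_k(Q)=\int\pi_x^k(Q)\,m^{j_k}(dx)\to\infty.$$
Then $W_k\le e^{-k_0\mu_k(Q)}\to0$ on $Q$, a contradiction.

In case (P), we have $\phi(x)\ge\inf_{B_r}\Gamma(\cdot-x)\int W$. For every $s>0$, it follows that
$$\limsup_k\pi_x^k\big(B_r\cap\{\mu_k^\gamma>s\}\big)\le\frac{e^{-s}}{\phi(x)}\int_{B_r}\Gamma(y-x)dy\le Ce^{2r|x|-s},$$
with $C$ independent of $x$ and $s$. The right side is at most $1/2$ for $s=C'(1+|x|)$, with $C'$ large. Since $\pi_x^k(B_r)\to1$,
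$$\liminf_k\int_{B_r}\mu_k^{-1}\,d\pi_x^k\ge\tfrac12\big(C'(1+|x|)\big)^{-1/\gamma}.$$
On the other hand,
$$\int m^{j_k}(dx)\int_{B_r}\mu_k^{-1}\,d\pi_x^k=|B_r\cap\{\mu_k>0\}|\le|B_r|.$$
Fatou's lemma contradicts (6.6). ∎

**Proposition 9.** *Assume (6.6). Suppose that $m$ is radial, or that we are in case (N) with $n=1$. Then for every $a>c_*$ there is an equilibrium with $u(0)=a$.*

*Proof.* For each integer $R\ge1$, choose $\vartheta$ equal to $1$ on $[0,e^{-a-1/R}]$ and to $0$ on $[e^{-a},1]$. For each $j$, take a solution of (6.3), radial if $m$ is.

We have $\phi(0)>e^{-a-1/R}$. Otherwise $\omega\equiv1$, and (6.4) would give $\phi(0)\ge e^{-c_*}$.

For fixed $R$ and large $j$, we also have $\phi(0)<e^{-a}$. Otherwise, along a sequence $j_k\to\infty$, the functions $W_k$ would vanish outside $B_R$ and satisfy $\int\Gamma W_k\ge e^{-a}$. A weak-* limit would contradict Proposition 8.

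We can therefore choose a sequence with $R_k\to\infty$ that satisfies (6.5), with $\phi(0)=e^{-a}$. By Section 6.2, it remains to bound the $\psi_k$ on every ball.

Let $Q$ be a ball of diameter $r_0$ with $\int_QW>0$. We claim that
$$\sup_k\,\inf_Q\psi_k<\infty.\tag{6.7}$$
If not, $\inf_Q\psi_k\to\infty$ along a subsequence. In case (N), this gives $\mu_k(Q)\ge\inf_Q\psi_k\int_QW_k\to\infty$. In case (P), we use $W_k\le e^{-(W_k\psi_k)^\gamma}$. Either way $W_k\to0$ uniformly on $Q$, which is absurd.

By Proposition 8, there are such balls arbitrarily far from the origin. In the radial case, $e^{|y|^2/2}\psi_k(y)$ is convex and radial, hence nondecreasing in $|y|$. Thus (6.7) gives the required bound.

Finally, consider case (N) with $n=1$. By reflection, we may assume $m(\mathbb R_+)=\infty$. The support of $W$ is then unbounded above. Indeed, if it had a maximum $r$, the quantity $\pi_x([r-r_0,r])$ would be positive and nondecreasing in $x$, because $\pi_x$ is proportional to $e^{xy}\pi_0(dy)$. Its integral against $m$ would be infinite, and we would conclude as in Proposition 8.

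Write $\psi_k=\psi_k^++\psi_k^-$, according to the sign of $x$ in (6.2). The function $e^{y^2/2}\psi_k^+$ is nondecreasing, so (6.7) bounds $\psi_k^+$ on every bounded interval.

The support of $W$ is also unbounded below. If $m(\mathbb R_-)=\infty$, the preceding argument applies. If $m(\mathbb R_-)<\infty$, then $\int W_k\psi_k^-\le m(\mathbb R_-)$, so $K*\mu_k$ is locally bounded, uniformly in $k$, and $W>0$ almost everywhere. Since $e^{y^2/2}\psi_k^-$ is nonincreasing, (6.7) bounds $\psi_k^-$ as well. ∎

### 6.4. UNIQUENESS IS EQUIVALENT TO FINITE MASS

**Theorem 10.** *Assume (5.1), $A=\mathbb R^n$ and (N). Every nonnegative $m\in L^2(\mathbb R^n)$ has exactly one equilibrium with bounded terminal cost. If $\int m<\infty$, there is no other equilibrium. If $\int m=\infty$, and either $n=1$ or $m$ is radial, there is a continuum of equilibria: every number $a>c_*$ is the equilibrium cost of the agent at the origin in one of them.*

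*Proof.* An equilibrium with bounded cost was found in Section 6.2. If $K*\mu$ is bounded, then $[\mu]<\infty$, because $K\ge k_0$ on $B_{r_0}$. Hence $K*\mu$ is Lipschitz, and the optimal feedback is bounded.

Two equilibria with bounded cost are thus equilibria of the game in which $A$ is a sufficiently large ball. That game satisfies (A1)–(A3), so they coincide by Theorem 5.

If $\int m<\infty$, every equilibrium has $K*\mu\le K(0)\int m$. The last assertion is Proposition 9. ∎

## 7. APPLICATION TO LOCAL CONGESTION

For the local coupling (P), a population of infinite mass can have a unique equilibrium. We denote by $p'$ the exponent conjugate to $p$.

**Theorem 11.** *Assume (5.1), $A=\mathbb R^n$ and $h(x,m)=m(x)^\gamma$ with $\gamma>0$. Let $1<p\le\infty$.*

1. *Every nonnegative $m\in L^p$ has exactly one equilibrium with bounded terminal density.*
2. *If $\gamma<p'/n$, there is no other equilibrium.*
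3. *If $\gamma\ge p'/n$, the density $m(x)=(1+|x|)^{-n/p}/\log(e+|x|)$ belongs to $L^p$ and has a continuum of equilibria.*

*In particular, uniqueness holds on the whole positive cone of $L^2$ if and only if $\gamma<2/n$. The constant density $1$ has a unique equilibrium if and only if $\gamma<1/n$.*

*Proof.* We may assume $m\not\equiv0$. In any equilibrium, $\psi$ is finite almost everywhere, hence everywhere by the convexity in (6.2). We take the positive continuous version of $\mu$ defined by
$$\log\mu+\mu^\gamma=\log\psi.\tag{7.1}$$

*Part 1.* Existence was shown in Section 6.2. Let $g_i=\mu_i^\gamma\le\bar g$, $i=1,2$, come from two equilibria, and set $\Delta=\sup|g_1-g_2|$. By (6.1), $|\log\phi_1-\log\phi_2|\le\Delta$, and then $|\log\psi_1-\log\psi_2|\le\Delta$. Since $\log\psi_i=g_i+\gamma^{-1}\log g_i$, we get
$$\Big(1+\frac1{\gamma\bar g}\Big)\Delta\le\Delta.$$
Hence $\Delta=0$.

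*Part 2.* Put $d=n/p'$, so that $\gamma d<1$. We show that every equilibrium has $\psi\le C$, where the constants now depend only on $n,\gamma,p,\|m\|_{L^p}$. Since $\mu\le\psi$, part 1 will then apply.

Let $\Psi(y)=\log\psi(y)+|y|^2/2$, which is smooth and convex. Set
$$s_0=4+\log(4n),\qquad S(r)=\max\Big(s_0,\ \max_{|y|\le r}\Psi(y)\Big).$$
We claim that, for $0\le r<r+2\delta\le2$,
$$S(r)\le C\,\delta^{-\gamma(n+d)}\,S(r+2\delta)^{\gamma d}.\tag{7.2}$$

This is clear if $S(r)=s_0$. Otherwise, choose $|y_0|\le r$ with $\Psi(y_0)=S(r)$. By convexity, $\Psi\ge S(r)$ on a half $\Sigma$ of the ball $B(y_0,\delta)$. On $\Sigma$ we have $\log\psi\ge S(r)-2$. By (7.1) and the inequality $\log\mu\le\mu^\gamma/\gamma$, it follows that $\mu^\gamma\ge cS(r)$ there. Thus
$$\mu(\Sigma)\ge c\,\delta^nS(r)^{1/\gamma}.\tag{7.3}$$

We next locate the starting points of this mass. The probability measure $\varpi_y(dx)=e^{x\cdot y-\Psi(y)}\nu(dx)$ satisfies
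$$\mu(y)dy\,\varpi_y(dx)=m(dx)\,\pi_x(dy).\tag{7.4}$$
Write $S'=S(r+2\delta)$. For $y\in\Sigma$ and any unit vector $\mathbf e$,
$$\int e^{\delta x\cdot\mathbf e}\,\varpi_y(dx)=e^{\Psi(y+\delta\mathbf e)-\Psi(y)}\le e^{S'}.$$
Let $O=[-2S'/\delta,\,2S'/\delta]^n$. Markov's inequality in the $2n$ coordinate directions gives $\varpi_y(\mathbb R^n\setminus O)\le2ne^{-S'}\le1/2$. By (7.4) and Hölder's inequality,
$$\mu(\Sigma)\le2m(O)\le2\|m\|_{L^p}(4S'/\delta)^d.$$
Together with (7.3), this proves (7.2).

Apply (7.2) with $r_k=2-2^{1-k}$ and $\delta=2^{-k-1}$, for $k\ge0$:
$$\log S(r_k)\le C(k+1)+\gamma d\,\log S(r_{k+1}).$$
Since $S(2)$ is finite and $\gamma d<1$, iteration gives
$$\log S(0)\le C\sum_{k\ge0}(k+1)(\gamma d)^k.$$
Thus $\psi(0)\le C$. The system (6.1) and the norm $\|m\|_{L^p}$ are invariant under translations, so the same bound holds at every point.

*Part 3.* The given density is radial and belongs to $L^p$, because $p>1$. It satisfies (6.6), because $1/\gamma+n/p\le n$. Proposition 9 applies. The constant density satisfies (6.6) exactly when $\gamma\ge1/n$, and part 2 with $p=\infty$ covers $\gamma<1/n$. ∎

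**Remark 12.** Without noise, and for $m\equiv1$, the terminal cost $g=\mu^\gamma$ formally solves
$$\det(\mathrm{Id}+D^2g)=g^{1/\gamma}.$$
The threshold $\gamma=1/n$ is the Monge–Ampère form of the condition of Keller [15] and Osserman [16]; see Ji and Bao [17]. The idea of a universal interior bound in part 2 comes from that theory. The system (6.1) has the form of the scaling equations of unbalanced entropic transport, and the contraction in part 1 is of the type used in [18].

## REFERENCES

[1] A. Bensoussan, J. Frehse, S. C. P. Yam, The Master equation in mean field theory, *J. Math. Pures Appl.* 103 (2015) 1441–1474; arXiv:1404.4150.

[2] J.-M. Lasry, P.-L. Lions, Mean field games, *Jpn. J. Math.* 2 (2007) 229–260.

[3] P. Cardaliaguet, F. Delarue, J.-M. Lasry, P.-L. Lions, *The Master Equation and the Convergence Problem in Mean Field Games*, Princeton University Press, 2019.

[4] R. Carmona, F. Delarue, D. Lacker, Mean field games with common noise, *Ann. Probab.* 44 (2016) 3740–3803.

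[5] R. Carmona, D. Lacker, A probabilistic weak formulation of mean field games and applications, *Ann. Appl. Probab.* 25 (2015) 1189–1231.

[6] E. Pardoux, S. Peng, Adapted solution of a backward stochastic differential equation, *Systems Control Lett.* 14 (1990) 55–61.

[7] Y. Hu, S. Peng, Solution of forward-backward stochastic differential equations, *Probab. Theory Related Fields* 103 (1995) 273–283.

[8] M. Bardi, M. Fischer, On non-uniqueness and uniqueness of solutions in finite-horizon mean field games, *ESAIM Control Optim. Calc. Var.* 25 (2019) 44.

[9] P. J. Graber, A. R. Mészáros, On monotonicity conditions for mean field games, *J. Funct. Anal.* 285 (2023) 110095.

[10] J. Jackson, A. R. Mészáros, Unconditional well-posedness of the master equation for monotone mean field games of controls, arXiv:2601.22845.

[11] E. Neuman, S. Tuschmann, Stochastic games on large sparse graphs, arXiv:2602.15557.

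[12] M. Cirant, D. F. Redaelli, On the unimportance of distant players in sparse stochastic differential network games, arXiv:2604.27157.

[13] J.-M. Combes, L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, *Comm. Math. Phys.* 34 (1973) 251–270.

[14] H. L. Cycon, R. G. Froese, W. Kirsch, B. Simon, *Schrödinger Operators*, Springer, 1987.

[15] J. B. Keller, On solutions of $\Delta u=f(u)$, *Comm. Pure Appl. Math.* 10 (1957) 503–510.

[16] R. Osserman, On the inequality $\Delta u\ge f(u)$, *Pacific J. Math.* 7 (1957) 1641–1647.

[17] X. Ji, J. Bao, Necessary and sufficient conditions on solvability for Hessian inequalities, *Proc. Amer. Math. Soc.* 138 (2010) 175–188.

[18] L. Chizat, G. Peyré, B. Schmitzer, F.-X. Vialard, Scaling algorithms for unbalanced optimal transport problems, *Math. Comp.* 87 (2018) 2563–2609.
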